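# A Balance-Equation Proof of Convergence for Uncorrected Least-Squares Temporal Difference

Claude

*Autonomous unpublished manuscript*

## Abstract

Least-squares temporal difference, LSTD(λ), estimates a value function from a single trajectory of a Markov reward process. Osogami (2020) introduced Uncorrected LSTD(λ) and showed that its weights converge almost surely. Existing proofs of such results handle the long memory of the eligibility trace with ergodic theorems or estimates of long-range dependence. We give an elementary proof that looks only one step ahead. The time average of the trace, recorded state by state, satisfies a linear equation up to a vanishing error, and solving this equation gives the limit of the algorithm. A short inequality, valid on every trajectory, shows that the limiting system is nonsingular. The proof uses no ergodic theorem, mixing bound, or martingale convergence theorem. It covers every $\lambda\in[0,1]$, every initial distribution, and all rewards with finite mean.

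## 1 Introduction

Evaluating a policy means estimating the discounted reward that it collects from each state. LSTD(λ) does this by accumulating a matrix $\mathbf A_T$ and a vector $\mathbf b_T$ over $T$ steps and solving $\mathbf A_T\boldsymbol\theta=\mathbf b_T$ (Bradtke and Barto 1996; Boyan 2002). Uncorrected LSTD(λ) modifies $\mathbf A_T$ so that the case $\lambda=1$ is ordinary regression of the observed returns. Its main guarantee is Theorem 2 of Osogami (2020): the weights converge almost surely to the solution of an explicit system $\bar{\mathbf A}\boldsymbol\theta=\bar{\mathbf b}$.

A proof of this guarantee has two tasks. The first is to find the limits of $\mathbf A_T/T$ and $\mathbf b_T/T$. Their summands contain the eligibility trace, which depends on the whole past, so the law of large numbers for finite Markov chains does not apply directly. The usual remedies are to expand the trace over all time lags or to pass to a process on an infinite state space.

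The second task is to show that $\bar{\mathbf A}$ is invertible. This is usually deduced from a contraction property of a multi-step Bellman operator in a weighted norm.

We carry out both tasks with the one-step recursion that defines the trace. Averaging the recursion over time gives a balance equation, which settles the first task. Taking Euclidean norms in it settles the second. Our contribution is this proof, which uses none of the lemmas of Osogami (2020) and applies to Boyan's and Mixed LSTD(λ) as well.

### 1.1 Related work

The original proof (Osogami 2019, Appendix A.3) passes from time averages to infinite series of expectations by the pointwise ergodic theorem. For Boyan's LSTD(λ), Nedić and Bertsekas (2003) prove convergence through a law of large numbers for dependent variables. Xu, He, and Hu (2002) use a stationary trace with an infinite past, following Tsitsiklis and Van Roy (1997). Yu (2012) treats the state and trace together as a weak Feller chain, which also handles the harder off-policy case. Tagorti and Scherrer (2014) obtain rates by truncating the trace and using mixing.

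The closest idea to ours is in Sutton, Mahmood, and White (2016). They compute the limiting *expected* trace in each state from a one-step equation, assuming that the limit exists, and leave almost sure convergence aside. We write that equation for *time averages along the trajectory*, where it also proves that the limit exists. This may be viewed as a particularly simple instance of the Poisson-equation method of stochastic approximation (Benveniste, Métivier, and Priouret 1990).

Our tools are classical. The second-moment argument in Lemma 1 is Rajchman's (see Chung 2001, Theorem 5.1.2). Deriving state frequencies from one-step prediction errors and uniqueness of the stationary distribution goes back at least to Breiman (1960). At $\lambda=0$, Lemma 2 is essentially the contraction behind pathwise LSTD (Lazaric, Ghavamzadeh, and Munos 2010); see also Dong, Wang, and Cui (2026, Appendix B). For general $\lambda$, it is a trajectory-wise counterpart of the contraction bound of Tsitsiklis and Van Roy (1997).

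## 2 Settings

Consider a Markov reward process on a finite set $\mathcal S$ with transition matrix $\mathbf P$. Given the history $H_t=(s_0,r_1,s_1,\dots,r_t,s_t)$, the pair $(r_{t+1},s_{t+1})$ has a distribution that depends only on $s_t$. The reward has a finite conditional mean $R(s_t)$ and may be correlated with $s_{t+1}$. The distribution of $s_0$ is arbitrary.

We assume that $\mathbf P$ is irreducible, so that it has a unique stationary distribution $\boldsymbol\pi$, whose entries are positive. Osogami (2020) also assumes aperiodicity, which we do not need. Throughout, $0\le\gamma<1$, $0\le\lambda\le1$, and $\beta\equiv\lambda\gamma$.

Let $\boldsymbol\Phi$ be the matrix whose rows are the feature vectors $\boldsymbol\phi(s)^\top$, and let $\mathbf r$ be the vector with entries $R(s)$. Let $\mathbf e_t\in\mathbb R^{\mathcal S}$ be the indicator vector of $s_t$, and write $\boldsymbol\phi_t\equiv\boldsymbol\phi(s_t)$. Then

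$$
\boldsymbol\phi_t^\top=\mathbf e_t^\top\boldsymbol\Phi,\qquad
\mathbb E[\mathbf e_{t+1}^\top\mid H_t]=\mathbf e_t^\top\mathbf P,\qquad
\mathbb E[r_{t+1}\mid H_t]=\mathbf e_t^\top\mathbf r. \tag{1}
$$

We denote time averages by $\langle x_t\rangle_T\equiv\frac1T\sum_{t=0}^{T-1}x_t$, and $o(1)$ denotes a term that tends to zero almost surely as $T\to\infty$.

## 3 LSTD(λ)

Uncorrected LSTD(λ) maintains the eligibility trace

$$
\mathbf z_t=\boldsymbol\phi_t+\beta\,\mathbf z_{t-1},\qquad \mathbf z_{-1}=\mathbf 0, \tag{2}
$$

whose norm is at most $\max_s\|\boldsymbol\phi(s)\|/(1-\beta)$. After $T$ steps, its weights are $\boldsymbol\theta_T=(\alpha\mathbf I+\mathbf A_T)^{-1}\mathbf b_T$, where $\alpha\ge0$ is a fixed regularization coefficient and

$$
\mathbf A_T=\sum_{t=0}^{T-1}(\mathbf z_t-\gamma\,\mathbf z_{t-1})\,\boldsymbol\phi_t^\top,\qquad
\mathbf b_T=\sum_{t=0}^{T-1}\mathbf z_t\,r_{t+1}. \tag{3}
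$$

With $\alpha>0$, this is Algorithm 1(b) of Osogami (2020). With $\alpha=0$, it is the estimator given by Equations (7)–(8) of that paper, because substituting $\mathbf z_j=\sum_{t=0}^j\beta^{j-t}\boldsymbol\phi_t$ into (3) yields

$$
\mathbf A_T=\sum_{0\le t<T}\boldsymbol\phi_t\boldsymbol\phi_t^\top-(\gamma-\beta)\!\!\sum_{0\le t<j<T}\!\!\beta^{j-t-1}\boldsymbol\phi_t\boldsymbol\phi_j^\top,\qquad
\mathbf b_T=\!\!\sum_{0\le t\le j<T}\!\!\beta^{j-t}\boldsymbol\phi_t\,r_{j+1}.
$$

The proof uses only (1)–(3). We prove two lemmas in Section 3.1 and the theorem in Section 3.2. Sections 3.3 and 3.4 discuss variants and compare the proof with the original.

### 3.1 Two elementary lemmas

The first lemma says that, inside a time average, the next state and the next reward may be replaced by their one-step predictions.

**Lemma 1.** *Let $\mathbf w_{-1},\mathbf w_0,\mathbf w_1,\dots$ be random vectors bounded by a common constant, where $\mathbf w_t$ is a function of $H_t$ for $t\ge0$. Then*

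$$
\langle\mathbf w_{t-1}\mathbf e_t^\top\rangle_T=\langle\mathbf w_t\mathbf e_t^\top\rangle_T\,\mathbf P+o(1),\qquad
\langle\mathbf w_t\,r_{t+1}\rangle_T=\langle\mathbf w_t\mathbf e_t^\top\rangle_T\,\mathbf r+o(1). \tag{4}
$$

*Proof.* We may assume that $w_t$ is a scalar with $|w_t|\le1$. Let $d_t$ be either a fixed coordinate of $w_t(\mathbf e_{t+1}^\top-\mathbf e_t^\top\mathbf P)$ or $w_t(r_{t+1}-\mathbf e_t^\top\mathbf r)$. Shifting the index of a bounded sequence changes its average by $O(1/T)$, so it suffices to show that $\langle d_t\rangle_T=o(1)$.

Suppose first that $\mathbb E[d_t^2]\le C$ for all $t$. This always holds for the first choice of $d_t$, and it holds for the second if the rewards have finite variance. By (1), $\mathbb E[d_t\mid H_t]=0$, so $\mathbb E[d_jd_t]=0$ for $j<t$. Put

$$
S_n\equiv\sum_{t<n^2}d_t,\qquad G_n\equiv\sum_{n^2\le t<(n+1)^2}|d_t|.
$$

Then $\mathbb E[S_n^2]\le Cn^2$ by orthogonality, and $\mathbb E[G_n^2]\le C(2n+1)^2$ by Cauchy–Schwarz. The series $\sum_{n\ge1}(S_n^2+G_n^2)/n^4$ thus has finite expectation, so its terms tend to zero almost surely. For $n^2\le T<(n+1)^2$, we conclude that $|\langle d_t\rangle_T|\le(|S_n|+G_n)/n^2\to0$.

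It remains to treat rewards of infinite variance. Realize the process by drawing, independently at each step $t$, one pair (reward, next state) for every state, and using the pair that belongs to $s_t$. Let $Y_t$ be the largest absolute reward drawn at step $t$. The $Y_t$ are i.i.d. and integrable, and $|r_{t+1}|\le Y_t$. Split $r_{t+1}$ into $r_{t+1}1\{|r_{t+1}|\le K\}$ and the remainder, and center each part given $H_t$. The first part contributes $o(1)$ to $\langle d_t\rangle_T$ by the previous paragraph. The second contributes at most $Y_t1\{Y_t>K\}+\varepsilon_K$ to $|d_t|$, where $\varepsilon_K\equiv\mathbb E[Y_01\{Y_0>K\}]$. The strong law for i.i.d. variables gives $\limsup_T|\langle d_t\rangle_T|\le2\varepsilon_K$ almost surely. Now let $K\to\infty$ through the integers. □

The second lemma involves no probability.

**Lemma 2.** *For every trajectory, every $T\ge1$, and every vector $\mathbf x$,*

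$$
\mathbf x^\top\mathbf A_T\,\mathbf x\ \ge\ \frac{1-\gamma}{1-\beta}\sum_{t=0}^{T-1}(\mathbf x^\top\boldsymbol\phi_t)^2. \tag{5}
$$

*Proof.* Define $\mathbf u,\mathbf v\in\mathbb R^T$ by $u_t=\mathbf x^\top\boldsymbol\phi_t$ and $v_t=\mathbf x^\top\mathbf z_{t-1}$ for $0\le t<T$. By (2), $v_0=0$ and $v_{t+1}=u_t+\beta v_t$. Hence $\|\mathbf v\|\le\|\mathbf u\|+\beta\|\mathbf v\|$ in the Euclidean norm, that is, $\|\mathbf v\|\le\|\mathbf u\|/(1-\beta)$. Because $\mathbf z_t-\gamma\mathbf z_{t-1}=\boldsymbol\phi_t-(\gamma-\beta)\mathbf z_{t-1}$ and $\gamma\ge\beta$, Cauchy–Schwarz gives

$$
\mathbf x^\top\mathbf A_T\,\mathbf x=\|\mathbf u\|^2-(\gamma-\beta)\,\mathbf v^\top\mathbf u\ \ge\ \Big(1-\frac{\gamma-\beta}{1-\beta}\Big)\|\mathbf u\|^2=\frac{1-\gamma}{1-\beta}\,\|\mathbf u\|^2.\qquad\square
$$

### 3.2 Convergence of Uncorrected LSTD(λ)

With $\mathbf D\equiv\mathrm{Diag}(\boldsymbol\pi)$, define

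$$
\bar{\mathbf A}\equiv\boldsymbol\Phi^\top\mathbf D\,(\mathbf I-\gamma\mathbf P)(\mathbf I-\beta\mathbf P)^{-1}\boldsymbol\Phi,\qquad
\bar{\mathbf b}\equiv\boldsymbol\Phi^\top\mathbf D\,(\mathbf I-\beta\mathbf P)^{-1}\mathbf r.
$$

The inverse exists because $\|\beta\mathbf P\|_\infty=\beta<1$. The system $\bar{\mathbf A}\boldsymbol\theta=\bar{\mathbf b}$ can have a unique solution only if $\boldsymbol\Phi$ has full column rank. Osogami (2020) states this condition just after the theorem, and we include it in the statement.

**Theorem 1** (Osogami 2020, Theorem 2). *In the settings of Section 2, let $\boldsymbol\Phi$ have full column rank. Then $\bar{\mathbf A}$ is invertible. Almost surely, $\boldsymbol\theta_T$ is well defined for all large $T$ and converges to the solution of $\bar{\mathbf A}\boldsymbol\theta=\bar{\mathbf b}$.*

*Proof.* Let $\boldsymbol\pi_T\equiv\langle\mathbf e_t\rangle_T$ be the vector of state frequencies. Lemma 1 with $w_t=1$ gives $\boldsymbol\pi_T^\top=\boldsymbol\pi_T^\top\mathbf P+o(1)$. Almost surely, then, every limit point of the probability vectors $\boldsymbol\pi_T$ is a stationary distribution, so $\boldsymbol\pi_T\to\boldsymbol\pi$.

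Let $\mathbf M_T\equiv\langle\mathbf z_t\mathbf e_t^\top\rangle_T$. Multiply (2) by $\mathbf e_t^\top$ and average over time. Since $\langle\boldsymbol\phi_t\mathbf e_t^\top\rangle_T=\boldsymbol\Phi^\top\mathrm{Diag}(\boldsymbol\pi_T)$, Lemma 1 with $\mathbf w_t=\mathbf z_t$ gives the balance equation

$$
\mathbf M_T=\boldsymbol\Phi^\top\mathbf D+\beta\,\mathbf M_T\mathbf P+o(1). \tag{6}
$$

Thus $\mathbf M_T\to\boldsymbol\Phi^\top\mathbf D(\mathbf I-\beta\mathbf P)^{-1}$. Applying the same instance of Lemma 1 to (3), with $\boldsymbol\phi_t^\top=\mathbf e_t^\top\boldsymbol\Phi$, we obtain

$$
\tfrac1T\mathbf A_T=\mathbf M_T(\mathbf I-\gamma\mathbf P)\boldsymbol\Phi+o(1)\to\bar{\mathbf A},\qquad
\tfrac1T\mathbf b_T=\mathbf M_T\,\mathbf r+o(1)\to\bar{\mathbf b}, \tag{7}
$$

because $\mathbf I-\gamma\mathbf P$ commutes with $(\mathbf I-\beta\mathbf P)^{-1}$.

Finally, divide (5) by $T$ and let $T\to\infty$. For $\mathbf x\ne\mathbf 0$,

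$$
\mathbf x^\top\bar{\mathbf A}\,\mathbf x\ \ge\ \frac{1-\gamma}{1-\beta}\sum_{s\in\mathcal S}\pi(s)\,(\mathbf x^\top\boldsymbol\phi(s))^2>0,
$$

so $\bar{\mathbf A}$ is invertible. Since $\frac1T(\alpha\mathbf I+\mathbf A_T)\to\bar{\mathbf A}$, these matrices are eventually invertible, and continuity of the inverse gives $\boldsymbol\theta_T\to\bar{\mathbf A}^{-1}\bar{\mathbf b}$. □

### 3.3 Other LSTD(λ)s and redundant features

Boyan's LSTD(λ) replaces $\mathbf A_T$ with

$$
\sum_{t=0}^{T-1}\mathbf z_t(\boldsymbol\phi_t-\gamma\boldsymbol\phi_{t+1})^\top=\mathbf A_T-\gamma\,\mathbf z_{T-1}\boldsymbol\phi_T^\top,
$$

and Mixed LSTD(λ) (Osogami 2020) uses a convex combination of the two matrices. The extra term is bounded, so (7) and Theorem 1 hold for both methods.

For Uncorrected LSTD(λ) with $\alpha>0$, Lemma 2 shows that $\boldsymbol\theta_T$ is well defined at every step, whatever the features are. The rank condition can then be dropped. Let the columns of $\mathbf U$ be an orthonormal basis of the span of the feature vectors, and use primes for quantities built from $\boldsymbol\Phi'=\boldsymbol\Phi\mathbf U$, which has full column rank. We have $\mathbf A_T=\mathbf U\mathbf A_T'\mathbf U^\top$ and $\mathbf b_T=\mathbf U\mathbf b_T'$, and likewise for $\bar{\mathbf A}$ and $\bar{\mathbf b}$. Hence $\boldsymbol\theta_T=\mathbf U\boldsymbol\theta_T'\to\mathbf U(\bar{\mathbf A}')^{-1}\bar{\mathbf b}'$, which is the minimum-norm solution of $\bar{\mathbf A}\boldsymbol\theta=\bar{\mathbf b}$.

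### 3.4 Where does the simplification come from?

The proof in Osogami (2019) is brief in print because it delegates the passage to the limit to the pointwise ergodic theorem. That theorem concerns a fixed function of a stationary process, whereas the summands there depend on $T$ and the chain need not start in its steady state. Written in full, that route has four steps:

1. Extend each return to an infinite horizon and bound the error.
2. Apply the ergodic theorem to the stationary process of states and rewards, after checking that this process is ergodic.
3. Transfer the conclusion to the given initial distribution.
4. Compute the expectation at every time lag and sum the resulting matrix series.

One can instead apply a Markov chain ergodic theorem at each lag separately. One must then control all the large lags uniformly in $T$, and step 4 remains.

Equation (6) replaces these steps. Lemma 1 needs only that the trace is bounded and known at time $t$, so its long memory plays no role. The matrix $(\mathbf I-\beta\mathbf P)^{-1}$ comes from solving a linear equation, which proves that the limit exists and identifies it at once.

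For rewards of finite variance, we invoke no law of large numbers from elsewhere, not even for the state frequencies. For infinite variance, we invoke only the i.i.d. strong law. Any proof must cover that law, since it is the case of one state and $\gamma=0$.

Invertibility also needs an argument on any route. Osogami (2020) notes that the factors of $\bar{\mathbf A}$ have full rank and refers to positive definiteness of analogous matrices. Full rank alone does not suffice when $\boldsymbol\Phi$ is rectangular. Lemma 2 supplies the positive definiteness directly, without a Bellman operator or a weighted norm.

## 4 Conclusion

We have proved the almost sure convergence of Uncorrected LSTD(λ) from the recursion of its eligibility trace and a second-moment bound on one-step prediction errors. The proof relies on the trace being bounded. It therefore does not replace the analysis of Yu (2012) for off-policy learning, where the trace can be unbounded. Whether a balance equation can shorten that analysis too is a question for future work.
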